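# The Price of Dropping the Validation Window When Learning Ensembling Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for choosing among stacked generalizations compare the chosen one with competitors that never see the validation data. In forecasting there are many series but few backtest windows, so this benchmark gives up much of each series' data. We determine how far it can be improved. Given $N$ independent series with $b$ windows each, we ask for the regret against the best member of a family trained on *all* $b$ windows. For quantile loss, quadratic penalties and a fixed number $m$ of base learners, the answer is $2^{-b}+N^{-1/2}$, up to factors polynomial in $b$. No procedure removes the first term, even with infinitely many series, and ordinary validation can lose order $1/b$. For general strongly convex penalties, the best tuning rule has limiting regret between $m^{-O(b/m)}$ and $2^{-\Omega(b/m)}$. The upper bounds rest on a distribution-free formula that extrapolates an expectation from $n-1$ samples to $n$ with exponentially small bias and polynomial variance.

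## 1 Introduction

Stacked generalization learns how to combine the predictions of base learners. Hasson et al. (2023) prove an oracle inequality for choosing, on a validation set, among a finite-dimensional family of learned stacked generalizations. They then apply the idea to quantile forecasting. Each time series ("item") receives its own ensemble weights, and a penalty controls how much the weights vary.

Their forecasting algorithm fits weights on one backtest window, chooses the penalty on a second, and refits on the second. It consumes two windows and deploys weights trained on one. As they note, fitting and tuning on the same window would always select the zero penalty. Their theorem makes the same concession, since its oracle is trained without the validation data.

With thousands of items, the sampling error of tuning is small, but the lost window still matters. Can a different procedure get it back? The difficulty is that the risk of a stacker trained on $b$ windows depends on the joint law of $b+1$ windows, and no item shows more than $b$.

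We make two contributions.

1. For quadratic penalties, we prove that every procedure has regret at least of order $b^{-1/2}(2^{-b}+N^{-1/2})$, and we match this up to a polynomial in $b$ (Theorem 4.1). The validation window therefore becomes dispensable at about $\frac12\log_2N$ windows.
2. For arbitrary strongly convex penalties, the exponent drops from $b$ to $b/m$, up to a factor $\log m$ (Theorem 4.2).

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the results. Section 5 reduces the upper bounds to an extrapolation theorem, and Section 6 studies the example behind the first lower bound. The remaining proofs are in Appendix A.

## 2 Related Work

**Oracle inequalities for stacking.** The bounds of van der Vaart et al. (2006), van der Laan et al. (2007) and Hasson et al. (2023) all use an oracle trained on a reduced sample. Luo and Barber (2024) show that black-box tests of an algorithm's risk have little power unless the available sample is much larger than the training size. Our lower bounds allow full knowledge of the algorithms and any number of items.

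**Many items with little data each.** Gupta and Kallus (2022) tune shrinkage across many small decision problems by a modified leave-one-out criterion. Their analysis uses Poisson sample sizes. Gupta et al. (2024) show that cross-validation can fail in this regime, and debias in-sample performance for approximately Gaussian data. We treat fixed sample sizes and arbitrary bounded data.

**Empirical Bayes.** Robbins (1956) observed that $b$ Bernoulli trials per item do not identify the Bayes rule for $b$ trials. Ignatiadis et al. (2023) use $b$ replicates with unknown noise to approach the Bayes risk for $b-1$. The closest result to ours is by Li and Yang (2026), who find the exponential base of the identification regret for binary labels. The example in Section 6 rests on the same missing moment. What is new here is that, for quadratic penalties, this binary example is essentially the worst among *all* laws of forecasts and outcomes, while for general convex penalties it is far from the worst.

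**Techniques.** Moment matching paired with polynomial approximation is standard in functional estimation (Lepski et al., 1999), as is bias correction by signed resampling (Jiao and Han, 2020). Summing over interpolated observations goes back to Koenker and Bassett (1978). We also use the change of variables behind objective perturbation (Chaudhuri et al., 2011), polynomial secret sharing (Shamir, 1979), and strongly convex interpolation (Taylor et al., 2017).

## 3 Preliminaries and Notation

A *window* of an item is a pair $z=(x,y)$, where $x\in[0,1]^m$ holds the forecasts of $m\ge2$ base learners and $y\in[0,1]$ is the outcome. Fix a quantile level $\tau\in(0,1)$. Weights $w$ in the simplex $\Delta\subset\mathbb R^m$ incur the loss
$$L(w,z)=\rho(y-\langle w,x\rangle),\qquad \rho(u)=\max\{\tau u,(\tau-1)u\}.$$

There are $N$ independent items. Item $i$ draws a law $P_i$ from an unknown, arbitrary prior $\Pi$. It then draws IID windows from $P_i$: the observed ones $Z_{i,1},\dots,Z_{i,b}$, where $b\ge2$, and a future one $Z_{i,0}$.

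A family of stacked generalizations is given by continuous penalties $\{\Omega_\alpha\}_{\alpha\in\mathcal J}$, each $\lambda$-strongly convex on $\Delta$ in the Euclidean norm, with $0<\lambda\le1$:
$$A_\alpha(z_1,\dots,z_n)=\arg\min_{w\in\Delta}\ \frac1n\sum_{s=1}^nL(w,z_s)+\Omega_\alpha(w).$$
The basic example is $\Omega_{(a,u)}(w)=\frac a2\|w-u\|^2$, which shrinks every item toward common weights $u$. Write
$$r_n(\alpha)=\mathbb E\,L(A_\alpha(Z_{1,1},\dots,Z_{1,n}),Z_{1,0}).$$

**Definition 3.1.** A *procedure* maps all observed windows, possibly at random, to weights $\hat w_1,\dots,\hat w_N\in\Delta$. Its *regret* is
$$\mathbb E\,\frac1N\sum_{i=1}^NL(\hat w_i,Z_{i,0})-\min_{\alpha\in\mathcal J}r_b(\alpha).$$
A *tuning rule* is a procedure that picks one $\hat\alpha$ and outputs $\hat w_i=A_{\hat\alpha}(Z_{i,1},\dots,Z_{i,b})$.

Throughout, $M=|\mathcal J|\ge2$ and $\Lambda=b+\log(1/\lambda)$, and $C$ denotes absolute constants. We use three elementary facts.

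**(F1)** By Hoeffding's inequality,
$$\mathbb E\max_\alpha\Big|\frac1N\sum_iL(A_\alpha(Z_{i,1},\dots,Z_{i,b}),Z_{i,0})-r_b(\alpha)\Big|\le\sqrt{\frac{\log 2M}{2N}}.$$

**(F2)** If two $\lambda$-strongly convex objectives differ by at most $2\eta$ on $\Delta$, their minimizers satisfy $\lambda\|w-w'\|^2\le4\eta$. Their losses on any window then differ by at most $2\sqrt{m\eta/\lambda}$.

**(F3)** For every *cost vector* $c\in[0,1]^m$, some window has $L(w,z)=\frac12\langle w,c\rangle$ on $\Delta$. Take $y=0$ and $x=c/(2-2\tau)$ if $\tau\le\frac12$. Otherwise take $y=1$ and $x=\mathbf 1-c/(2\tau)$.

## 4 Main Theorems

By the argument of (F1), holding out one window achieves $\min_\alpha r_{b-1}(\alpha)+C\sqrt{\log M/N}$. This is the analogue, in our model, of the guarantee of Hasson et al. The following theorems give the cost of replacing $r_{b-1}$ by $r_b$.

**Theorem 4.1 (quadratic penalties).**

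(a) *If $\lambda\le1/(16b)$, there is a family of four quadratic penalties for which every procedure has, under some $\Pi$, regret at least*
$$\frac1{64\sqrt b}\max\{2^{-b},\,N^{-1/2}\}.$$

(b) *For every family of $M$ quadratic penalties, some tuning rule has, under every $\Pi$, regret at most*
$$\Lambda^{Cm}\Big(2^{-b}+\sqrt{\frac{\log M}N}\Big).$$

**Theorem 4.2 (general penalties).** *Let $3\le m\le b$.*

(a) *There is a family of two penalties for which every tuning rule has, under some $\Pi$, regret at least $m^{-Cb/m}-N^{-1/2}$. If $\lambda\le b^{-Cb/m}$, the first term can be replaced by $b^{-C}$.*

(b) *For every finite family, there are tuning rules whose regret, uniformly in $\Pi$, is at most $Cm\lambda^{-1}2^{-b/(8m)}+o(1)$ as $N\to\infty$.*

We add three comments.

1. Fix $m$ and $M\ge4$, and let $\lambda=1/(16b)$ and $b\sim\kappa\log_2N$. The minimax regret for quadratic penalties is then $N^{-\min\{\kappa,1/2\}+o(1)}$. Validation followed by refitting can have regret of order $1/\log N$ in the same regime (Proposition 6.1).
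2. For a finite-dimensional family that is Lipschitz in the sense of Hasson et al., apply Theorem 4.1(b) to a net of accuracy $N^{-1/2}$. Then $M$ becomes their covering number.
3. For large fixed $m$, the lower bound of Theorem 4.2 is exponentially larger than $2^{-b}$. So Theorem 4.1(b) does not extend to all strongly convex penalties.

## 5 Reduction to Extrapolation by One Sample

The functions that we can extrapolate are mixtures of products.

**Definition 5.1.** For $F:\mathcal Z^n\to\mathbb C$, let $\|F\|_*$ be the infimum of the total variation of $\mu$ over representations
$$F(z_1,\dots,z_n)=\int\prod_{s=1}^n\chi_\omega(z_s)\,d\mu(\omega),$$
valid at every point, with $\mu$ a complex measure and $|\chi_\omega|\le1$. This norm satisfies $\|FG\|_*\le\|F\|_*\|G\|_*$.

Let $\mathbf j$ range over vectors of $n-1$ nonnegative integers with sum $n$. Write $o(\mathbf j)$ for the number of zero entries, and $z^{\mathbf j}$ for the $n$-tuple that repeats $z_s$ exactly $j_s$ times. Define
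$$\mathsf UF(z_1,\dots,z_{n-1})=\frac12\sum_{\mathbf j}\frac{o(\mathbf j)!}{(-2n)^{o(\mathbf j)}}\,F(z^{\mathbf j}).$$

**Theorem 5.2.** *Let $n\ge2$, and let $Z_1,\dots,Z_n$ be IID with any law. Put $T=\mathsf UF(Z_1,\dots,Z_{n-1})$. Then*
$$|\mathbb ET-\mathbb EF(Z_1,\dots,Z_n)|\le e\sqrt n\,2^{-n}\|F\|_*,\qquad(\mathbb E|T|^2)^{1/2}\le5n^{3/4}\|F\|_*.$$

The next two lemmas put the test loss of a stacker $A$ with penalty $\Omega$ into this form. For the first, let $\eta=\lambda4^{-b}/(4m)$ and let $\xi$ be uniform on $[-\eta,\eta]^m$. Let $\tilde Z_s$ be $Z_s$ with an independent uniform variable on $[0,\eta]$ added to its outcome.

**Lemma 5.3.** *Let $\Omega$ be quadratic and $b>m$. For $0\le r<m$ there are real functions $F_r$ of $b-r$ windows, with parameters $(z_0,\xi,z_1,\dots,z_r)$, such that $\|F_r\|_*\le\Lambda^{Cm}$ and, for IID windows of any law,*
$$\Big|\mathbb EL(A(Z_1,\dots,Z_b),Z_0)-\sum_{r<m}\binom br\mathbb EF_r^{Z_0,\xi,\tilde Z_1,\dots,\tilde Z_r}(\tilde Z_{r+1},\dots,\tilde Z_b)\Big|\le2^{1-b}.$$

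**Lemma 5.4.** *For any $\Omega$, any window $z_0$ and any $0<\delta\le1$, there is a real function $F^{z_0}$ of $b$ windows with*
$$\sup|F^{z_0}-L(A(\cdot),z_0)|\le2\sqrt{m\delta/\lambda},\qquad\|F^{z_0}\|_*\le\Big(\frac{8m^2}{\lambda\delta^2}\Big)^m.$$

These three statements are proved in Appendix A.

*Proof (of Theorems 4.1(b) and 4.2(b)).* Suppose that for each $\alpha$ we have a randomized statistic $Y_\alpha$ of one item's $b$ windows, with $|\mathbb EY_\alpha-r_b(\alpha)|\le\beta$ and $\mathbb EY_\alpha^2\le V^2$, where $V\ge1$. Clip it at $\pm V\sqrt{N/\log2M}$, average over items, and let $\hat\alpha$ minimize the average.

Clipping moves the mean by at most $V\sqrt{\log(2M)/N}$. Bernstein's inequality bounds the expected largest deviation of the averages by $CV\sqrt{\log M/N}$. Together with (F1), the regret is at most
$$2\beta+CV\sqrt{\log M/N}.\tag{1}$$

Theorem 4.1(b) is trivial when $b\le m$. Otherwise, let $Z_b$ play the role of the future window and put
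$$Y=\sum_{r<m}\binom br\,\mathsf UF_r^{Z_b,\xi,\tilde Z_1,\dots,\tilde Z_r}(\tilde Z_{r+1},\dots,\tilde Z_{b-1}).$$
Condition on the item's law and on the parameters of $F_r$, and apply Theorem 5.2 with $n=b-r\ge2$. Since $\sum_{r<m}\binom br\le b^m$, Lemma 5.3 gives (1) with $\beta=\Lambda^{Cm}2^{-b}$ and $V=\Lambda^{Cm}$.

For Theorem 4.2(b), let $\delta^2=8m^2\lambda^{-1}2^{-b/(2m)}$. If $\delta>1$ the claim is trivial. Otherwise take $Y=\mathsf UF^{Z_b}(Z_1,\dots,Z_{b-1})$, with $F$ from Lemma 5.4. Then $V=5b^{3/4}2^{b/2}$ does not depend on $N$, and
$$\beta\le4m\lambda^{-3/4}2^{-b/(8m)}+e\sqrt b\,2^{-b/2}.\qquad\blacksquare$$

## 6 Case Study: A Steady and an Erratic Base Learner

Using (F3), give each window the cost vector $(\theta,B,1,\dots,1)$, where $B$ is Bernoulli with an item-specific mean $p$. The first learner always makes the same error, and the second is either exact or badly wrong. The other learners are never useful. Let $S$ be the sum of an item's $b$ observed values of $B$. Put
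$$j=\lfloor b/2\rfloor,\qquad\theta=\frac{j+1/2}{b+1},\qquad\Omega_\pm(w)=\frac\lambda2\|w\|^2\mp\frac{w_1}{8b}+\sum_{l\ge3}w_l,$$
where $\lambda\le1/(16b)$. Note that $0\le\theta-j/b\le1/(8b)$.

In the training objective, the linear coefficients of $w_1$ and $w_2$ differ by $\frac12(\theta-S/b)\mp\frac1{8b}$. This always has absolute value at least $\lambda$, so the minimizer is a vertex. Both stackers choose learner 1 if $S>j$ and learner 2 if $S<j$. When $S=j$, $A_+$ chooses learner 1 and $A_-$ chooses learner 2. Hence
$$r_b(+)-r_b(-)=\frac12\binom bj\,\mathbb E\big[p^j(1-p)^{b-j}(\theta-p)\big].\tag{2}$$

*Proof (of Theorem 4.1(a)).* Write $p=(1+\cos\omega)/2$. Under $\Pi_0$ the angle $\omega$ is uniform on the circle, so $p\sim\mathrm{Beta}(\frac12,\frac12)$. Under $\Pi_+$ and $\Pi_-$ it is uniform on the even and odd multiples of $\pi/(b+1)$, respectively.

Under $\Pi_\pm$, the mean of $\cos k\omega$ is $0$ for $1\le k\le b$ and $\pm1$ for $k=b+1$. Thus a polynomial $q$ of degree at most $b+1$, whose coefficient of $p^{b+1}$ is $a$, satisfies
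$$\mathbb E_\pm q(p)=\mathbb E_0q(p)\pm a\,2^{-2b-1}.\tag{3}$$

Choose the prior to be $\Pi_+$ or $\Pi_-$ by a fair coin. By (3), the observed windows together with any one future window have the same law as under $\Pi_0$. So every procedure has average loss at least the Bayes risk $r^*$ of $\Pi_0$.

The posterior mean of $p$ under $\Pi_0$ is $(S+\frac12)/(b+1)$. Hence both $A_+$ and $A_-$ are Bayes rules for $\Pi_0$, each has average risk $r^*$ over the coin, and (2) vanishes under $\Pi_0$. By (3), under either of $\Pi_\pm$ their risks differ by $\binom bj2^{-2b-2}$. The better of the two therefore has average risk $r^*-\binom bj2^{-2b-3}$. The average regret is at least
$$\binom bj2^{-2b-3}\ge\frac{2^{-b}}{16\sqrt b}.$$

For the other term, add two quadratic penalties whose linear parts force the choice of learner 1 and of learner 2. Enlarging the family can only increase regret. Set $\theta=\frac12$ and give all items the same $p=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt{Nb})$.

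The two data laws have Kullback–Leibler divergence at most $16Nb\epsilon^2=\frac14$, and so total variation at most $\frac12$. Each unit of weight placed off the better learner costs at least $\epsilon/2$. The average regret is therefore at least $\epsilon/8=1/(64\sqrt{Nb})$. $\blacksquare$

With two backtest windows, the number used by Hasson et al., the first part of the proof gives regret at least $1/64$ for every $N$. The same example shows that ordinary validation is exponentially far from optimal as $b$ grows.

**Proposition 6.1.** *Let $b$ be even. Choose between $\Omega_\pm$ by training on $b-1$ windows and validating on the remaining one, over any number of splits, with ties broken independently of the data. Then refit on all $b$ windows. For every $N$, this rule has regret at least $1/(32b)$ under some $\Pi$.*

*Proof.* Here $\theta=\frac12$. On $b-1$ windows, the empirical losses of the first two learners differ by at least $\frac1{4(b-1)}>\frac1{8b}+\lambda$. So $A_+$ and $A_-$ coincide, and validation always ties.

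Give all items $p=\frac12\pm\frac1{2\sqrt b}$. Then (2) takes either sign, with absolute value
$$\frac1{4\sqrt b}\binom b{b/2}2^{-b}(1-1/b)^{b/2}\ge\frac1{16b}.$$
For one of the two signs, the rule errs with probability at least $\frac12$. $\blacksquare$

## 7 Conclusion

The validation window can never be recovered completely. For quadratic penalties, the unavoidable cost essentially halves with each additional window. For general strongly convex penalties, halving it takes a number of windows between the orders $m/\log m$ and $m$.

Our model assumes independent items and IID windows within each item. It treats itemwise convex penalties rather than the particular entropy-of-softmax penalty of Hasson et al. The factor $\Lambda^{Cm}$ is large, so our rule identifies the limit and is not proposed for practice. Theorem 4.2(a) concerns tuning rules only, and the factor $\log m$ between its exponent and that of Theorem 4.2(b) remains open.

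## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 5.2

By linearity and Minkowski's inequality, we may assume $F=\prod_s\chi(z_s)$ with $|\chi|\le1$. Let $P$ be the common law. For complex $|t|<1$, put
$$h_t(z)=\frac{t\chi(z)}{1+t\chi(z)}=\sum_{j\ge1}(-1)^{j-1}t^j\chi(z)^j.$$

**Bias.** Writing $[t^n]$ for the coefficient of $t^n$, we have
$$[t^n](Ph_t)^k=(-1)^{n-k}\sum_{\substack{j_1+\dots+j_k=n\\ j_1,\dots,j_k\ge1}}\ \prod_{s=1}^kP\chi^{j_s}.$$
Group the terms of $\mathsf UF$ by the support of $\mathbf j$. There are $\binom{n-1}k$ supports of size $k$, and so
$$\mathbb ET=-\frac{n!}{(2n)^n}\sum_{k=1}^{n-1}\frac{(2n)^k}{k!}[t^n](Ph_t)^k.$$
The term with $k=n$ would be $-(P\chi)^n=-\mathbb EF$. The terms with $k=0$ or $k>n$ would vanish. Therefore
$$\mathcal E(P):=\mathbb EF-\mathbb ET=\frac{n!}{(2n)^n}[t^n]\exp(2nPh_t).\tag{4}$$
Since $\operatorname{Re}h_t\le\frac12$, Cauchy's estimate gives $|\mathcal E|\le n!\,e^n/(2n)^n$. The first claim follows from $n!\,e^n\le e\sqrt n\,n^n$.

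**Second moment.** For a polynomial functional $\Psi$ of $P$, define
$$D^j\Psi(z_1,\dots,z_j)=\partial_{\epsilon_1}\cdots\partial_{\epsilon_j}\Psi\Big(P+\sum_s\epsilon_s(\delta_{z_s}-P)\Big)\Big|_{\epsilon=0}.$$
If a symmetric statistic $G$ of $k$ samples has mean $\Psi(P)$, its $j$th Hoeffding kernel is $\frac{(k-j)!}{k!}D^j\Psi$. By orthogonality,
$$\mathbb E|G|^2=\sum_{j=0}^k\omega_{k,j}\|D^j\Psi\|^2_{L^2(P^j)},\qquad\omega_{k,j}=\frac{(k-j)!}{k!\,j!}.$$
Apply this to both $T$ and $F$. Using $\omega_{n-1,j}=\frac n{n-j}\omega_{n,j}$, the bound $\mathbb E|F|^2\le1$ and the triangle inequality, we get
$$(\mathbb E|T|^2)^{1/2}\le\sqrt n+\Big(\sum_{j<n}\frac n{n-j}\,\omega_{n,j}\|D^j\mathcal E\|^2\Big)^{1/2}.\tag{5}$$

Fix $j<n$, and set $i=n-j$, $\zeta=i/n$ and $R^2=\zeta/(1+\zeta)$. Differentiating (4) gives
$$D^j\mathcal E=\frac{n!}{(2n)^i}[t^n]\ e^{2nPh_t}\prod_{s\le j}\big(h_t(z_s)-Ph_t\big).$$
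Put $a=\operatorname{Re}Ph_t$ and $v=P|h_t-Ph_t|^2$. Cauchy's formula on $|t|=R$ and Minkowski's inequality give
$$\|D^j\mathcal E\|^2\le\frac{n!^2}{(2n)^{2i}}R^{-2n}\sup_{|t|=R}e^{4na}v^j.$$

On this circle $|h_t|\le R|1-h_t|$, which rearranges to $|h_t|^2\le\zeta(1-2\operatorname{Re}h_t)$. Hence $v\le\zeta(1-2a)-a^2$, and
$$4a+\frac v{R^2}\le1+\zeta+2a(1-\zeta)-\frac{a^2}{R^2}\le1+\zeta+\zeta(1-\zeta).$$
Now use $v^j/j!\le(R^2/n)^je^{nv/R^2}$ to obtain
$$\omega_{n,j}\|D^j\mathcal E\|^2\le\frac{n!\,e^n}{n^n}\cdot\frac{i!\,e^i}{i^i}\Big(\frac{(1+\zeta)e^{1-\zeta}}4\Big)^i\le e^2\sqrt{ni}\,(e/4)^i.$$
The sum in (5) is thus at most $e^2n^{3/2}\sum_{i\ge1}(e/4)^i\le16n^{3/2}$. This proves the second claim. $\blacksquare$

### A.2 Functions of an Average

**Lemma A.1.** *Let $g:\mathcal Z\to[-1,1]$ and $\bar g=\frac1n\sum_sg(z_s)$.*

(i) *$\|\bar g\|_*\le1$.*

(ii) *For $\kappa\in\mathbb R$ and $0<\gamma\le\frac12$, some $[0,1]$-valued function of norm at most $C\log(1/\gamma)$ equals $\mathbf 1\{\bar g>\kappa\}$ whenever $|\bar g-\kappa|>\gamma$.*

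*Proof.* For real $\omega$, the function $e^{\mathrm i\omega\bar g}$ is a product and has norm at most $1$. For (i), extend the identity on $[-1,1]$ to a triangle wave of period $4$. The absolute values of its Fourier coefficients sum to $1$.

For (ii), use a constant if $|\kappa|>1$. Otherwise, convolve the $8$-periodic indicator of $(0,4)$ with the uniform density on $[-\gamma,\gamma]$, and evaluate it at $\bar g-\kappa$. For $k\ne0$, its $k$th Fourier coefficient is $O(\min\{|k|^{-1},\gamma^{-1}k^{-2}\})$. $\blacksquare$

### A.3 Proof of Lemma 5.3

Let $\hat w$ minimize the training objective on the windows $\tilde Z_s=(x_s,y_s)$, with $\langle\xi,w\rangle$ added. By (F2), this changes the test loss by at most $2^{-b}$. Put $f(w)=\min\{1,L(w,z_0)\}$ for $w\in\mathbb R^m$. On $\Delta$ this is the test loss.

**Step 1: general position.** Inside $\{\sum_lw_l=1\}$, call the sets $H_s=\{\langle w,x_s\rangle=y_s\}$ and $\{w_l=0\}$ *walls*. They cut $\Delta$ into a complex of polytopes.

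Almost surely, the normals of the walls through any point of $\Delta$, together with $\mathbf 1$, are linearly independent. Indeed, a dependence must involve some $x_s$, and then the perturbed outcomes must satisfy a nontrivial linear equation. In particular, every vertex lies on exactly $m-1$ walls.

**Step 2: a sum over faces.** For a face $\psi$, let $g_{s,\psi}$ be the gradient of the $s$th loss on the relative interior of $\psi$, defined when $\psi\not\subset H_s$. Consider the linear system in $w\in\operatorname{aff}\psi$ and multipliers $\mu$:
$$\nabla\Omega(w)+\xi+\frac1b\sum_{s:\,\psi\not\subset H_s}g_{s,\psi}=\sum_{s:\,\psi\subset H_s}\mu_sx_s+\sum_{l:\,\psi\subset\{w_l=0\}}\mu'_l\mathbf e_l+\mu_0\mathbf 1.$$
By strong convexity and Step 1 it has a unique solution, whose $w$-part we call $w_\psi$. Say that $\psi$ is *feasible* if all $b\mu_s\in[\tau-1,\tau]$ and all $\mu_l'\ge0$.

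By the optimality conditions, $\hat w\in\operatorname{relint}\psi$ exactly when $\psi$ is feasible and $w_\psi\in\operatorname{relint}\psi$. In that case $\hat w=w_\psi$.

The Brianchon–Gram identity (see Beck and Robins, 2015) states that a polytope satisfies
$$\mathbf 1_\psi=\sum_{\phi}(-1)^{\dim\phi}\mathbf 1_{T_\phi\psi}.$$
Here $\phi$ runs over the nonempty faces of $\psi$, including $\psi$ itself, and $T_\phi\psi\subset\operatorname{aff}\psi$ is cut out by the facet inequalities that are tight on $\phi$.

The identity also holds with all inequalities strict. To see this, evaluate it at $w+\epsilon(w-w^\circ)$, where $w^\circ\in\operatorname{relint}\psi$, and let $\epsilon\downarrow0$. Writing $T^\circ_\phi\psi$ for the strict cone, we get
$$f(\hat w)=\sum_{\phi\subseteq\psi}(-1)^{\dim\phi}f(w_\psi)\,\mathbf 1\{\psi\text{ feasible},\ w_\psi\in T^\circ_\phi\psi\}.\tag{6}$$

**Step 3: each term depends on a few windows and one sum.** Assign the pair $(\phi,\psi)$ to the lexicographically least vertex $v$ of $\phi$. The pair is described by:

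- the set $S$ of windows whose walls contain $v$, which has $|S|<m$;
- the coordinate walls containing $v$;
- the sign vectors of $\phi$ and $\psi$ on these $m-1$ walls.

For each $S$ there are at most $18^m$ descriptions. Given Step 1, whether a description comes from a pair depends only on the windows in $S$. The conditions are that the walls meet in a single point $v\in\Delta$, that the signs describe nested cones pointing into $\Delta$, and that $v$ is lexicographically least in the smaller cone.

For $s\notin S$, the vector $g_{s,\psi}$ equals the gradient $g_v(\tilde Z_s)\in[-1,1]^m$ of the loss at $v$. (Set $g_v=0$ at a kink.) So, once the windows in $S$ and the description are fixed, $w_\psi$ and the multipliers are affine functions of
$$u=\xi+\frac1b\sum_{s\notin S}g_v(\tilde Z_s).$$
The indicator in (6) imposes at most $2(m-1)$ linear inequalities on $u$. Also, $f=\int_0^1\mathbf 1\{f>t\}\,dt$, and for $0<t<1$ the set $\{f>t\}$ is a disjoint union of two sets, each given by one linear inequality.

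The total contribution of $S$ to (6) is therefore an integral over $t\in(0,1)$ of at most $2\cdot18^m$ signed indicators. Each imposes at most $2m$ linear inequalities on the corresponding $u$. The coefficients of these inequalities depend only on $t$, $z_0$ and the windows in $S$.

**Step 4: smoothing.** Normalize each nonconstant inequality so that its normal has $\ell_1$ norm $1$. Replace its indicator by the function from Lemma A.1(ii), with
$$\gamma=\frac{\eta\,2^{-b}}{4m^2(18b)^m}.$$
Call the resulting contribution $F_{|S|}$. As a function of the windows outside $S$, it has norm at most $2\cdot18^m(C\log(1/\gamma))^{2m}\le\Lambda^{Cm}$.

A normalized linear form in $\xi$ has density at most $m/(2\eta)$. So each replacement has an effect with probability at most $m\gamma/\eta$. There are at most $b^m$ sets $S$, and the expected total error is at most
$$b^m\cdot2\cdot18^m\cdot2m\cdot m\gamma/\eta=2^{-b}.$$
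Finally, by exchangeability, all $\binom br$ sets of size $r$ contribute the same expectation. $\blacksquare$

### A.4 Proof of Lemma 5.4

Let $\rho_\delta$ be the convolution of $\rho$ with the triangular density on $[-\delta,\delta]$. Then $|\rho_\delta-\rho|\le\delta$, $|\rho_\delta'|\le1$ and $0\le\rho_\delta''\le1/\delta$. Let $\xi\in\mathbb R^m$ have independent coordinates with that density, and let $\varphi$ be its joint density.

Write $\hat L(w)=\frac1b\sum_s\rho_\delta(y_s-\langle w,x_s\rangle)$. Let $w_\xi$ minimize $\hat L+\Omega-\langle\xi,\cdot\rangle$ over $\Delta$, and put $F^{z_0}=\mathbb E_\xi L(w_\xi,z_0)$. The approximation claim follows from (F2).

Let $W(u)=\arg\max_{w\in\Delta}\{\langle u,w\rangle-\Omega(w)\}$. This map is the gradient of a convex function, is $1/\lambda$-Lipschitz, and does not depend on the data. Put $G(u)=u+\nabla\hat L(W(u))$.

By the optimality conditions, $G(u)=\xi$ has the unique solution $u=\xi-\nabla\hat L(w_\xi)$, and there $W(u)=w_\xi$. Thus $G$ is a Lipschitz bijection of $\mathbb R^m$. Almost everywhere $DG=I+\nabla^2\hat L\cdot DW$. Its determinant is positive because both factors in the product are positive semidefinite. Changing variables gives
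$$F^{z_0}=\int_{[-2,2]^m}L(W(u),z_0)\,\varphi(G(u))\det DG(u)\,du.$$

Fix $u$. The vector $G(u)$ is an average over windows, and $\varphi$ has a nonnegative Fourier transform. Fourier inversion gives $\|\varphi(G(u))\|_*\le\varphi(0)=\delta^{-m}$.

Each entry of $DG(u)$ is an average of a function bounded by $2m/(\lambda\delta)$. By Lemma A.1(i) and submultiplicativity, $\|\det DG(u)\|_*\le m!\,(2m/(\lambda\delta))^m$. Multiplying these bounds by the volume $4^m$ proves the lemma. $\blacksquare$

### A.5 Proof of Theorem 4.2(a)

Fix an integer $d$ with $3\le d\le b+1$, to be chosen at the end.

**Step 1: two priors that first differ at $b+1$ windows.** Let $k=\lceil(b+1)/d\rceil$, and write $b+1=d_1+\dots+d_k$ with $1\le d_l\le d$. Take a prime $q\in[d^2,2d^2]$ and the alphabet $\mathcal T=\{1,\dots,k\}\times\mathbb F_q^2$. Then $|\mathcal T|\le4bd^4$.

An item has polynomials $p_1,\dots,p_k$ over $\mathbb F_q$ with $\deg p_l<d_l$. They are uniform subject to one constraint: their coefficients of degree $d_l-1$ sum to $0$ under $\Pi_+$, and to $1$ under $\Pi_-$. A window draws $l$ with probability $d_l/(b+1)$, draws $x\in\mathbb F_q$ uniformly, and has symbol $(l,x,p_l(x))$.

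Among $b$ windows, some $p_l$ is evaluated at fewer than $d_l$ points. Its values at the distinct points among these are uniform whatever its top coefficient, and the other polynomials are jointly uniform. So $b$ symbols have the same law under both priors.

Among $b+1$ windows, every $p_l$ is evaluated at $d_l$ distinct points with probability at least
$$2^{-k}\frac{(b+1)!}{(b+1)^{b+1}}\prod_l\frac{d_l^{d_l}}{d_l!}\ \ge\ (2e\sqrt d)^{-k}=:\vartheta.$$
On this event the symbols determine the prior.

Let $\pi_\pm(D,t)$ be the probability that the observed symbols form the multiset $D$ and the future symbol is $t$. Put $\nu=\pi_+-\pi_-$. Then $\sum|\nu|\ge2\vartheta$, so some $t^*$ has $\sum_D|\nu(D,t^*)|\ge2\vartheta/|\mathcal T|$. Also $\sum_D\nu(D,t^*)=0$, because one symbol has the same law under both priors.

Let $\sigma(D)=\frac12(\operatorname{sign}\nu(D,t^*)-\bar s)$, where $\bar s$ is the mean of the sign under weights proportional to $(\pi_++\pi_-)(D,t^*)$. Then $|\sigma|\le1$, and
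$$\sum_D\sigma(D)\pi_+(D,t^*)=-\sum_D\sigma(D)\pi_-(D,t^*)\ge\frac\vartheta{2|\mathcal T|}.\tag{7}$$

**Step 2: encoding the sample in its average loss.** By (F3), we may assign a cost vector $c(t)$ to each symbol. Set $c_1(t)=\mathbf 1\{t=t^*\}$ and $c_m(t)=0$. Draw the remaining entries independently and uniformly from $\{1/K,2/K,\dots,1\}$, where
$$K=\lceil d^{16b/(m-2)}\rceil\le2d^{48b/m}.$$
There are at most $(e(1+|\mathcal T|/b))^b\le d^{8b}$ multisets $D$. Two distinct ones have equal total cost with probability at most $K^{-(m-2)}$. By a union bound, we can fix $c$ so that all the totals are distinct.

From now on, drop the last coordinate of costs and weights. Put $u_D=-\frac1{2b}\sum_{t\in D}c(t)$, so that the training objective is $\Omega(w)-\langle u_D,w\rangle$. For $D\ne D'$, the vector $h=u_D-u_{D'}$ satisfies
$$\|h\|\ge\frac1{2bK},\qquad|h_1|\le2b\,h_1^2.\tag{8}$$

**Step 3: the penalties.** Let $\varrho=1/(8m)$ and $a=\frac\varrho{8b}\min\{1,(K\sqrt\lambda)^{-1}\}$. For each choice of sign, define
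$$w_D=\tfrac1m\mathbf 1+\varrho u_D\pm a\sigma(D)\mathbf e_1,\qquad f_D=\tfrac\varrho2\|u_D\|^2\pm a\sigma(D)u_{D,1},$$
$$\Omega_\pm(w)=\max_D\Big\{f_D+\langle u_D,w-w_D\rangle+\tfrac{\lambda m}2\|w-w_D\|^2\Big\}.$$
Each $w_D$ is a point of the simplex. Each penalty is $\lambda m$-strongly convex in the reduced coordinates, and hence $\lambda$-strongly convex on $\Delta$. By (8),
$$f_D-f_{D'}-\langle u_{D'},w_D-w_{D'}\rangle=\tfrac\varrho2\|h\|^2\pm a\sigma(D)h_1\ge\tfrac\varrho4\|h\|^2,$$
$$\tfrac{\lambda m}2\|w_D-w_{D'}\|^2\le\lambda m(\varrho^2\|h\|^2+4a^2)\le\tfrac\varrho4\|h\|^2.$$
So at $w_D$ the maximum is attained by $D$ itself. Hence $u_D\in\partial\Omega_\pm(w_D)$, and the stacker trained on $D$ outputs $w_D$.

**Step 4: the regret.** The test losses of the two stackers differ by $a\sigma(D)\mathbf 1\{t=t^*\}$. By (7), their risks differ by at least $a\vartheta/(2|\mathcal T|)$, in opposite directions under the two priors. A tuning rule has the same law under both priors, so under one of them it errs with probability at least $\frac12$. By (F1), its regret is at least
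$$\frac{(2e\sqrt d)^{-k}\min\{1,(K\sqrt\lambda)^{-1}\}}{1024\,m\,b^2d^4}-N^{-1/2}.$$

For the first claim take $d=m$. Then $k\le2b/m$ and $b\le m^{2b/m}$, so the first term is at least $m^{-Cb/m}$.

For the second claim take $d=b+1$. Then $k=1$, and the hypothesis on $\lambda$ gives $K\sqrt\lambda\le1$. The first term is then at least $b^{-C}$. $\blacksquare$
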